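\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\LARGE \bf
An Approximation Scheme for Purchasing Perishable Ingredients\\ with Immediate Delivery and Correlated Demand
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A family that cannot predict its meals must weigh running out of an ingredient against letting it spoil. This is the classical control problem for perishable inventory. Its state dimension grows with the shelf life, and the known efficient policies have worst-case guarantees of two or more. This paper gives an approximation scheme. We assume immediate delivery, no limit on order size, the option to discard stock early, and constant, positive, undiscounted unit costs for shortage, holding and disposal. Demand may be any nonnegative process with finite means whose future can be simulated from any history. We construct a randomized policy whose expected cost is at most $1+\eps$ times optimal. It uses $(\rho/\eps)^{\mathrm{poly}(1/\eps)}$ operations and simulator calls per period, where $\rho$ is the largest ratio of two unit costs. The exponent is large, but the bound does not depend on the shelf life, the horizon or the demand distribution. The policy can be made to buy whole packages when demand is integer-valued. It can also be made to discard only expired stock when demand is i.i.d.\ with a known critical fractile.
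\end{abstract}

\section{Introduction}

Food is usually bought before anyone knows how much of it will be eaten. Buying too little leads to expensive last-minute substitutes, and buying too much leads to waste. The same tradeoff governs grocery stores and blood banks. It is hard to optimize because the value of a purchase depends on the age of every unit already in stock, and on everything currently known about future demand.

\subsection{Dietary Planning and Perishable Inventory}

Hespanhol and Aswani \cite{hespanhol} brought perishability into dietary planning, and they sought algorithms with performance guarantees that scale to long horizons. Their ingredients last two periods, and they remark that other shelf lives could be modeled. They eliminate the inventory state, which leaves inequalities between purchases and consumption over windows of time. Window inequalities are also our starting point. We study the purchasing side of their problem when shelf lives are arbitrary and the family's meals are random. Unlike \cite{hespanhol}, we do not select the recipes, and we charge for purchases instead of imposing a budget.

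Each ingredient then poses the perishable inventory problem of Nahmias \cite{nahmias} and Fries \cite{fries}, in the version that permits early disposal \cite{chenpangpan}. For shelf life $L$ its dynamic program has $L-1$ state variables even when demand is i.i.d. With correlated demand the state also contains the entire history of observations.

One contribution of this paper is to show that neither source of dimension prevents approximation in polynomial time. Suppose that delivery is immediate, orders are unlimited, unit costs are constant and positive, and demand has finite means and can be simulated from any history. Theorem \ref{thm:main} gives a policy within a factor $1+\eps$ of optimal. For fixed $\eps$, its work per period is polynomial in the largest ratio $\rho$ of two unit costs, and depends on nothing else.

The polynomial dependence on $\rho$ is the essential point. Long shelf lives matter when holding a unit for $L$ periods costs no more than wasting it, and then $\rho\geq L$. A running time exponential in $\rho$ would therefore still be exponential in the shelf life. We also show that $\Omega(\rho)$ simulator calls are necessary.

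\subsection{Approximation Algorithms for Inventory Control}

Levi, P\'al, Roundy and Shmoys \cite{lprs} introduced cost balancing, and obtained a 2-approximation for nonperishable goods with correlated demand. For perishable goods, Chao, Gong, Shi and Zhang \cite{chao} proved guarantees between 2 and 3. Zhang, Ayer and White \cite{zaw} proved a guarantee of 2 whenever it is optimal to issue the oldest units first. These are the best worst-case guarantees we know of for general shelf life. Base-stock policies are asymptotically optimal in several limits \cite{bu}. Approximation schemes are known for nonperishable goods with independent demand \cite{lrs,halman}, and for a class of stochastic linear programs with a fixed number of stages \cite{swamy}.

The models of \cite{chao,zaw} allow discounting and exclude early disposal, so ours does not contain them. Theorem \ref{thm:ext} obtains $1+\eps$ without early disposal in two central cases, both undiscounted and with immediate delivery. The first is perishable goods with known nondecreasing critical fractiles, which includes i.i.d.\ demand. The second is nonperishable goods with arbitrarily correlated demand.

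Our algorithm uses nested simulation of bounded depth. This idea was developed for optimal stopping by Goldberg and Chen \cite{goldbergchen}, and recursively evaluated gradient steps appear in \cite{cetin,zhangjaillet}. The difficulty here is to obtain a \emph{relative} error with a depth that depends on $\eps$ alone, although the gradients can be very large compared with the costs they must balance. A second contribution of this paper is a way to control these gradients during one forward pass through time. It combines a balancing argument in the spirit of \cite{lprs,zaw} with a threshold rule adapted from the streaming algorithm of Paz and Schwartzman \cite{paz}. Improving a greedy solution in a constant number of passes is likewise familiar from streaming algorithms for matching \cite{mcgregor}.

\subsection{Outline}

We first describe the purchasing model and reduce it to an interval program that has no inventory state. We then construct a randomized algorithm for this program, and analyze it over one period, one round, and the full sequence of rounds. Finally, we treat whole packages, restricted disposal and zero holding cost, and we identify two limits of sampling.

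\section{Purchasing and Interval Problems}

This section defines the control problem. It then replaces the problem, at a small loss, by an optimization over stock targets and disposal allowances.

\subsection{Purchasing Model with Temporal Dynamics}

Let $[r]=\{1,\ldots,r\}$ and $a_+=\max\{a,0\}$. For a sequence $X$, write $X[s,t]=\sum_{i=s}^t X_i$. In each period $t\in[T]$ we observe a random element $\xi_t$, which may include forecasts. The demand $D_t\geq0$ is a function of $\xi_1,\ldots,\xi_t$ and has finite mean. Decisions do not affect the observations. A unit bought in period $t$ is usable through period $e(t)\geq t$, where $e$ is a given nondecreasing function. Shelf life $L$ corresponds to $e(t)=t+L-1$, or to $e(t)=\min\{t+L-1,T\}$ if the final stock counts as waste.

The stock is initially empty. In period $t$, a policy first buys any nonnegative amount using the history $\xi_{<t}$, which brings the stock to $I_t$. It then observes $\xi_t$ and serves as much demand as possible, leaving $H_t=(I_t-D_t)_+$. Unmet demand is lost. Finally it discards an amount $O_t\leq H_t$, which must include all units that expire in period $t$. A policy may be randomized, and it may choose which units to use or discard. For unit costs $p,h,\theta>0$, its cost is
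\begin{equation}
\label{eqn:cost}
\textstyle\sum_{t=1}^T \big(p(D_t-I_t)_+ + hH_t+\theta O_t\big).
\end{equation}
Let $\OPT$ be the infimum of the expected cost, and let $\rho=\max\{p,h,\theta\}/\min\{p,h,\theta\}$.

We access the process through a \emph{simulator}. Given any history $\xi_{<t}$, one call returns an independent draw of $(\xi_t,D_t)$ from its conditional law. We count simulator calls, uniform random draws, and arithmetic operations and comparisons on real numbers.

In dietary planning $D_t=(Px_t)_i$, where $x_t$ is the random vector of meals, $P$ is the recipe matrix of \cite{hespanhol}, and $i$ is an ingredient. Suppose its price is $b$, a shortfall is covered at price $b'>b$, and final stock is wasted. Then spending plus holding cost equals $bD[1,T]$ plus (\ref{eqn:cost}), with $p=b'-b$ and $\theta=b$. No policy affects the first term. Hence a guarantee for (\ref{eqn:cost}) also holds for the total over any number of ingredients.

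Every unit present in period $t$ is later eaten, discarded or still in stock. So every policy satisfies
\begin{align}
I_t-D[t,e(t)]&\leq O[t,e(t)]&&\text{if }e(t)\leq T,\label{eqn:win1}\\
I_t-D[t,s]&\leq O[t,s-1]+H_s&&\text{if }t\leq s\leq T.\label{eqn:win2}
\end{align}

\subsection{Interval Program}

Fix $\eps$ such that $1/\eps\geq10$ is an integer, and let $N_0=\lceil\theta/(\eps h)\rceil$. Choose a residue modulo $N_0$ uniformly at random, and cut the horizon after every period $t<T$ with that residue. The resulting pieces are \emph{blocks}. In the \emph{cut problem} all stock must be discarded at each cut, which amounts to truncating $e(t)$ at the next cut.

\begin{proposition}
\label{prop:block}
Every policy can be converted into a policy for the cut problem whose expected cost, averaged over the residue, is at most $1+\eps$ times as large.
\end{proposition}

\begin{proof}
At a cut, discard the stock that would have been carried, and buy it again in the next period. The replacement units are fresher, so all later actions remain feasible. A cut after period $t$ adds at most $\theta H_t$, and it occurs with probability at most $1/N_0\leq\eps h/\theta$.
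\end{proof}

We now consider one block. We number its periods $1,\ldots,N$ and include all earlier observations in $\xi_{<t}$. Divide the block into \emph{cells} of $\ell=\lfloor\eps\theta/h\rfloor+1$ consecutive periods, where the last cell may be shorter. Since $N_0\leq\ell/\eps^2$, there are at most $J=\eps^{-2}$ cells. Also
\begin{equation}
\label{eqn:len}
h(N-1)\leq\theta/\eps,\qquad h(\ell-1)\leq\eps\theta.
\end{equation}
A \emph{plan} $(S,o)$ consists of a target $S_t\geq0$ for each period and an allowance $o_j\geq0$ for each cell. The target is chosen before $\xi_t$ is observed. The allowance is chosen after the last observation of its cell. Plans may be randomized.

A \emph{chain} is a set of periods $t_1<t_2<\cdots$ with $e(t_i)<t_{i+1}$ for all $i$. A \emph{row} $k$ consists of offsets $A_{k,t}\in[0,\infty]$ and a set $\mathcal{J}_k$ of cells. Its value is
\begin{equation}
\textstyle G_k(S)=\max_{\text{chains }\mathcal{C}}\sum_{t\in\mathcal{C}}(S_t-A_{k,t})_+.
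\end{equation}
We use the following groups of rows, in which every unspecified offset is infinite.
\begin{itemize}
\item Group $0$ has weight $\kappa^0=J\theta$. It has one row for each interval $[a,s]$ that is a union of cells. Here $A_{k,t}=D[t,e(t)]$ if $[t,e(t)]\subseteq[a,s]$, and $\mathcal{J}_k$ is the set of cells in $[a,s]$.
\item Group $b\in[N]$ has weight $\kappa^b=h$. It has one row for each period $a\leq b$ that starts a cell. Here $A_{k,t}=D[t,\min\{e(t),b\}]$ if $a\leq t\leq b$, and $\mathcal{J}_k$ is the set of cells that meet $[a,b-1]$.
\end{itemize}
The \emph{interval program} is to minimize $\E\Psi$ over plans, where
\begin{equation}
\begin{aligned}
f_b(S,o)&=\textstyle\max_{k\text{ in group }b}\big(G_k(S)-\sum_{j\in\mathcal{J}_k}o_j\big)_+,\\
\Psi(S,o)&=\textstyle\sum_t p(D_t-S_t)_++\theta\sum_jo_j+\sum_{b=0}^N\kappa^bf_b.
\end{aligned}
\end{equation}

\begin{proposition}
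\label{prop:equiv}
The following hold on every sample path.
\begin{enumerate}
\item Given a policy, let $S_t=I_t$ and let $o_j$ be the amount discarded in cell $j$. Then $f_0=0$, and $\Psi(S,o)$ is at most the cost of the policy.
\item Every plan defines a policy of cost at most $(1+\eps)\Psi(S,o)$. Moreover,
\begin{equation}
\label{eqn:dev}
\textstyle\min\{h,p\}\sum_t|S_t-D_t|\leq\Psi(S,o).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
The windows $[t,e(t)]$ of a chain are disjoint, so summing (\ref{eqn:win1}) gives $f_0=0$. In a chain contained in $[a,b]$, only the last element can have $e(t)\geq b$. Apply (\ref{eqn:win2}) with $s=b$ to such an element and (\ref{eqn:win1}) to the others. This gives $f_b\leq H_b$ and proves the first claim.

For the second claim we use the following policy. It buys just enough to make $I_t\geq S_t$, and it always removes the oldest units first. It discards expired units in every period. If the units that expired during cell $j$ total less than $o_j$, then at the end of the cell it discards more, until the total is $o_j$ or the stock is empty. Call the last period of such a cell a \emph{stop}, and call period $0$ a stop as well.

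Suppose $s$ is not a stop and $O_s>0$. Let $t$ be the latest purchase date of a unit discarded in period $s$. Then $e(t)=s$ and $I_t=S_t$. That unit survives until $s$, so during $[t,s]$ no demand is lost and no later purchase is touched. All $I_t$ units are gone after period $s$. Hence
\begin{equation}
\label{eqn:tight}
O[t,s]=S_t-D[t,s],
\end{equation}
and some stock is carried out of each period in $[t,s-1]$.

We \emph{trace back} from a period $s_0$ as follows. At a stop we finish. At any other period $s$, we move to $s-1$ if $O_s=0$. Otherwise we record the period $t$ from (\ref{eqn:tight}) and move to $t-1$. Let $a-1$ be the stop where we finish. The recorded periods form a chain whose windows lie in $[a,s_0]$, and the right sides of (\ref{eqn:tight}) sum to $O[a,s_0]$. Furthermore, every cell $j$ that ends in $[a,s_0]$ discards at least $o_j$. Indeed, either its last period is not a stop, or we jumped over that period and so stock was carried out of it.

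A cell $j$ that ends in a stop discards at most $o_j$. For any other cell $j$, trace back from its last period $s_0$. This gives $O[a,s_0]\leq G_k(S)$ for the row $[a,s_0]$ of group $0$. The earlier cells in this row discard at least their allowances, so cell $j$ discards at most $o_j+f_0$. The total disposal cost is therefore at most $\theta\sum_jo_j+\kappa^0f_0$.

Next suppose $H_b>0$, and let $t\leq b$ be the last period with a positive purchase. Then $e(t)\geq b$, stock is carried out of each period in $[t,b-1]$, and $H_b+O[t,b-1]=S_t-D[t,b]$. Trace back from $t-1$ and append $t$ to the chain. We obtain $H_b+O[a,b-1]\leq G_k(S)$ for the row $a$ of group $b$, and every cell that ends in $[a,b-1]$ discards at least its allowance. So $H_b\leq f_b$ if $b$ starts a cell, and $H_b\leq f_b+o_j$ if $b$ is a later period of cell $j$. By (\ref{eqn:len}),
\begin{equation*}
\textstyle h\sum_bH_b\leq h\sum_{b\geq1}f_b+\eps\theta\sum_jo_j.
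\end{equation*}
Since $I_t\geq S_t$, we have $(D_t-I_t)_+\leq(D_t-S_t)_+$ and $(S_t-D_t)_+\leq H_t$. The cost bound and (\ref{eqn:dev}) follow.
\end{proof}

\section{Randomized Algorithm for the Interval Program}

This section constructs a nearly optimal plan. Round $0$ computes an upper limit for each target. Rounds $1,\ldots,K$ are gradient steps that decide how much of this limit to withhold and how much disposal to allow. Each round estimates its gradient by simulating the earlier rounds, and so $K$ must depend only on $\eps$.

For the analysis, fix a deterministic policy for the block with finite expected cost. Let $(S^*,o^*)$ be its plan from Proposition \ref{prop:equiv}, and let $\Psi^*=\E\Psi(S^*,o^*)$. Let $\kappa_k$ be the weight of the group that contains row $k$, and define
\begin{equation*}
\textstyle F(S)=\sum_k\kappa_kG_k(S),\qquad\kappa=\sum_k\kappa_k.
\end{equation*}
We use the constants
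\begin{equation}
\label{eqn:const}
\begin{aligned}
&R=2J^3, &&C_0=R/\eps, &&Q=3R/\eps,\\
&\delta=\eps/Q, &&C=Q^2/\eps^2, &&\eta=\eps/C^2,
\end{aligned}
\end{equation}
and $K=C^2/\eps^2=O(\eps^{-34})$.

Group $0$ has at most $J^2$ rows, every other group has at most $J$ rows, and $\mathcal{J}_k$ is empty in group $1$. By (\ref{eqn:len}), the rows with $\mathcal{J}_k\neq\emptyset$ have total weight at most $R\theta$, and $\kappa\leq R(h+\theta)$. A row $k$ in group $b$ has $G_k\leq f_b+\sum_{j\in\mathcal{J}_k}o_j$. Since $f_0(S^*,o^*)=0$, we get
\begin{equation}
\label{eqn:F}
\E F(S^*)\leq R\Psi^*.
\end{equation}

The algorithm runs in \emph{stages} $t=1,\ldots,N+1$, and stage $t$ sees $\xi_{<t}$. It produces $S_t$ if $t\leq N$, and it produces $o_j$ if cell $j$ ends in period $t-1$. All of its sampling uses fresh randomness. Thus, given $\xi_{<t}$, its computations through stage $t$ are independent of the actual future observations. Integrals without limits are over $z\in(0,\infty)$.

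\subsection{Bounds for a Single Period}

Let $\alpha=\eps\min\{h,p\}/(3p)$ and $M_0=\lceil\alpha^{-3}\rceil$. At stage $t\leq N$ we draw $M_0$ samples $D_t^{(i)}$ of $D_t$, and we let $\bar S_t$ be the largest. Define
\begin{equation*}
c_t(z)=\frac{p}{M_0}\,\#\{i:D_t^{(i)}\geq z\},\qquad\phi_t(s)=\int_s^\infty c_t.
\end{equation*}
The function $c_t$ is nonincreasing, and $c_t\geq p/M_0$ on $(0,\bar S_t]$. Let $\hat\Psi$ be $\Psi$ with each term $p(D_t-S_t)_+$ replaced by $\phi_t(S_t)$. Since $S^*$ does not depend on the samples, $\E\hat\Psi(S^*,o^*)=\Psi^*$.

\begin{proposition}
\label{prop:sample}
Let $(S,o)$ be a plan, possibly depending on the samples, with $S_t\leq\bar S_t$ for all $t$. Then $(1-\eps)\E\Psi(S,o)\leq\E\hat\Psi(S,o)$.
\end{proposition}

\begin{proof}
We may assume $\E\hat\Psi<\infty$, and then $\E\Psi<\infty$. Condition on $\xi_{<t}$. Let $m$ be a median of $D_t$, let $\bar\phi(s)=p\E(D_t-s)_+$, and let $\Delta=\sup_z|\Prob(D_t\geq z)-c_t(z)/p|$. Since $\E\phi_t(m)=\bar\phi(m)$, we have
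\begin{equation*}
\E[\bar\phi(S_t)-\phi_t(S_t)]=\E\int_{S_t}^m\big(p\Prob(D_t\geq z)-c_t(z)\big)dz.
\end{equation*}
The integrand is nonpositive below the smallest sample, and $S_t$ is at most the largest sample. So for either order of $S_t$ and $m$, the integral is at most
\begin{multline*}
\textstyle p\Delta\min\{|S_t-m|,\ \max_i|D_t^{(i)}-m|\}\leq\\
\textstyle p\alpha|S_t-m|+p\sum_i\one\{\Delta>\alpha\}|D_t^{(i)}-m|.
\end{multline*}
If $\Delta>\alpha$, then the same statistic computed without sample $i$ exceeds $\alpha-1/M_0$. This event is independent of $D_t^{(i)}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} says that the statistic for $n$ samples exceeds $a$ with probability at most $2\exp(-2na^2)$. So the event has probability at most $2\exp(-1/\alpha)\leq\alpha/M_0$, where we used $\alpha\leq1/30$.

The expected error is thus at most $p\alpha(\E|S_t-m|+\E|D_t-m|)$. Since $S_t$ is independent of $D_t$ and $m$ is a median, $\E|D_t-m|\leq\E|D_t-S_t|$. Hence the expected error is at most $3p\alpha\E|S_t-D_t|$. Now sum over $t$ and apply (\ref{eqn:dev}).
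\end{proof}

We next describe the device that controls the gradients. A \emph{request rule} at stage $t$ is a function, known at that stage, of the form
\begin{equation*}
\textstyle\lambda(z;Z,\omega)=\sum_k\kappa_k\one\{a_k(Z,\omega)<z\leq Z\}.
\end{equation*}
Here $Z$ is a stock level, $\omega$ is a possible value of $(D_t,\ldots,D_N)$, and $a_k\in[0,\infty]$. We say that row $k$ \emph{requests} the interval $(a_k,Z]$. Let $M=\lceil\kappa M_0/p\rceil$, so that
\begin{equation}
\label{eqn:M}
\lambda/M\leq\kappa/M\leq c_t\quad\text{on }(0,\bar S_t].
\end{equation}
Algorithm \ref{alg:admit} serves the requests of $M$ simulated futures in turn. It closes a level $z$ when the load on it reaches a given multiple of $c_t(z)$.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require Level $\zeta_1\in[0,\bar S_t]$, Constant $B>0$, Rule $\lambda$
\State set $\Lambda_0=0$
\For {$i=1,\ldots,M$}
\State simulate future demands $\omega_i$ given $\xi_{<t}$
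\State set $\Lambda_i=\Lambda_{i-1}+\lambda(\cdot\,;\zeta_i,\omega_i)/M$
\State set $\zeta_{i+1}=\inf\{z\in(0,\zeta_i]:\Lambda_i(z)\geq Bc_t(z)\}$, or $\zeta_{i+1}=\zeta_i$ if this set is empty
\EndFor
\State \Return $(\zeta_1,\ldots,\zeta_{M+1})$
\end{algorithmic}
\caption{Admission Algorithm at Stage $t$\label{alg:admit}}
\end{algorithm}

The \emph{safe level} is $\underline Z_t=\zeta_{M+1}$. The \emph{admitted level} is $Z_t=\zeta_\iota\geq\underline Z_t$, where $\iota$ is uniform on $[M]$. The index $\iota$ is drawn only after all other computations of stage $t$ are complete. Let $\lambda_t(z)=\lambda(z;Z_t,\omega)$, where $\omega$ is the actual future demand.

Each round calls Algorithm \ref{alg:admit} once at each stage $t\leq N$. For a given call, let $\mathcal{H}$ consist of $\xi_{<t}$ and everything computed before the call by this round and the earlier rounds. Let $\mathcal{H}'$ also include the data of the call itself, and let $\bar\lambda_t=\E[\lambda_t\mid\mathcal{H}']$.

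\begin{proposition}
\label{prop:admit}
For $0<z\leq\zeta_1$ we have
\begin{align}
&\E[\lambda_t(z)\mid\mathcal{H}]\leq(B+1)c_t(z),\label{eqn:ad1}\\
&Bc_t(z)\,\Prob(\underline Z_t<z\mid\mathcal{H})\leq\E[\lambda_t(z)\mid\mathcal{H}],\label{eqn:ad2}\\
&\E[\bar\lambda_t(z)^2\mid\mathcal{H}]\leq2(B+1)c_t(z)\,\E[\lambda_t(z)\mid\mathcal{H}].\label{eqn:ad3}
\end{align}
\end{proposition}

\begin{proof}
On $(0,\zeta_i]$ the function $\Lambda_i$ is nondecreasing and $c_t$ is nonincreasing. Both are left-continuous step functions. So the set in line 5 is exactly $(\zeta_{i+1},\zeta_i]$. Hence $\Lambda_M(z)\geq Bc_t(z)$ whenever $\underline Z_t<z$. A level receives load only while its load is below $Bc_t(z)$, and so (\ref{eqn:M}) gives $\Lambda_M(z)\leq(B+1)c_t(z)$.

Condition on $\mathcal{H}$, and let $\mu_i$ be the expectation of $\Lambda_i(z)-\Lambda_{i-1}(z)$ given $\omega_1,\ldots,\omega_{i-1}$. The actual future has the same law as $\omega_i$ and is independent of the samples. Therefore $\bar\lambda_t(z)=\sum_i\mu_i$ and $\E\lambda_t(z)=\E\Lambda_M(z)$. This proves (\ref{eqn:ad1}) and (\ref{eqn:ad2}).

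Finally, $(\sum_i\mu_i)^2\leq2\sum_i\mu_i\sum_{j\geq i}\mu_j$. Given $\omega_1,\ldots,\omega_{i-1}$, the value $\mu_i$ is fixed. The sum $\sum_{j\geq i}\mu_j$ then has the same expectation as $\Lambda_M(z)-\Lambda_{i-1}(z)$, which is at most $(B+1)c_t(z)$. This proves (\ref{eqn:ad3}).
\end{proof}

\subsection{Bounds for a Single Round}

Let $\pi(t)$ be the last period $s$ of the block with $e(s)<t$, or $0$ if there is none. A period $s$ can precede $t$ in a chain exactly when $s\leq\pi(t)$. Each round has its own admitted levels $Z_t$ and its own values $V_{k,t}$, with $V_{k,0}=0$.

In round $0$ we call Algorithm \ref{alg:admit} with $\zeta_1=\bar S_t$ and $B=C_0$. We set
\begin{equation*}
V_{k,t}=\max\{V_{k,t-1},\ V_{k,\pi(t)}+Z_t-A_{k,t}\},
\end{equation*}
and row $k$ requests $(a_{k,t},Z_t]$, where
\begin{equation*}
a_{k,t}=A_{k,t}+V_{k,t-1}-V_{k,\pi(t)}.
\end{equation*}
This is a request rule. To evaluate it at $(Z,\omega)$, compute all offsets from the observed demands followed by $\omega$. Then recompute $V_{k,1},\ldots,V_{k,t-1}$ from the stored levels $Z_1,\ldots,Z_{t-1}$, and put $Z$ in place of $Z_t$.

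Let $S_t^+$ be the safe level of round $0$, and write $\wedge$ for a minimum. The next result says that little is lost by restricting to targets below $S^+$, and that $\E F$ is then $O_\eps(\Psi^*)$.

\begin{proposition}
\label{prop:zero}
We have
\begin{align}
&\textstyle\E\sum_t\big(\phi_t(S_t^*\wedge S_t^+)-\phi_t(S_t^*)\big)\leq\eps\Psi^*,\label{eqn:k1}\\
&\E F(S^+)\leq Q\Psi^*.\label{eqn:k2}
\end{align}
\end{proposition}

\begin{proof}
Fix a row and omit its index. The length of its request in period $t$ is $V_t-V_{t-1}$, and $V_N=G(Z)$. Let $d_t=((Z_t\wedge S_t^*)-a_t)_+$ be the length of the part below $S_t^*$, and let $U_t=d[1,t]$. Since $d_s\leq V_s-V_{s-1}$ for all $s$, whenever $d_t>0$ we have
\begin{equation*}
d_t\leq S_t^*-A_t-(U_{t-1}-U_{\pi(t)}).
\end{equation*}
So $U_t\leq\max\{U_{t-1},U_{\pi(t)}+S_t^*-A_t\}$, and induction gives $U_N\leq G(S^*)$. Summing over rows and using (\ref{eqn:F}),
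\begin{equation}
\label{eqn:below}
\textstyle\E\sum_t\int_0^{S_t^*}\lambda_t\leq R\Psi^*.
\end{equation}

The left side of (\ref{eqn:k1}) equals $\E\sum_t\int_0^{S_t^*}c_t(z)\one\{S_t^+<z\}dz$. Since $S_t^*$ is determined by $\xi_{<t}$, (\ref{eqn:ad2}) and (\ref{eqn:below}) bound it by $R\Psi^*/C_0=\eps\Psi^*$.

Next, $F(S^+)\leq F(Z)=\sum_t\int\lambda_t$. By (\ref{eqn:ad1}), the levels above $S_t^*$ contribute at most $(C_0+1)\E\sum_t\phi_t(S_t^*)$ to the expectation. With (\ref{eqn:below}) this gives $\E F(S^+)\leq(R+C_0+1)\Psi^*\leq Q\Psi^*$.
\end{proof}

Now consider a later round. Its variables are step functions $u_t,v_j:(0,\infty)\to[0,1]$ with bounded support. The function $u_t$ is known at stage $t$ and vanishes above $S_t^+$. It gives the fraction of each stock level that is withheld. The function $v_j$ is known at the stage following cell $j$, and it gives the fraction of each disposal level that is allowed. Using a variable for every level frees the analysis from the scale of demand.

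We call Algorithm \ref{alg:admit} with $\zeta_1=S_t^+$ and $B=C$. Define
\begin{equation*}
\textstyle w_{k,t}=\int\one\{A_{k,t}<z\leq Z_t\}(1-u_t(z))\,dz.
\end{equation*}
Period $t$ is \emph{active} for row $k$ if
\begin{equation}
\label{eqn:active}
V_{k,\pi(t)}+w_{k,t}-V_{k,t-1}>\delta(Z_t-A_{k,t})_+.
\end{equation}
In that case $V_{k,t}=V_{k,\pi(t)}+w_{k,t}$, and the row requests $(A_{k,t},Z_t]$. Otherwise $V_{k,t}=V_{k,t-1}$, and it requests nothing. This is again a request rule, evaluated as in round $0$. The plan of the round is
\begin{equation}
\label{eqn:plan}
\textstyle S_t=\int_0^{\underline Z_t}(1-u_t),\qquad o_j=\int v_j.
\end{equation}

The gradient of the round is defined in hindsight, at the end of the block. Let $\Gamma_k=G_k(S^+)$. By induction, $V_{k,N}$ is the sum of $w_{k,t}$ over some chain $\mathcal{C}_k$ of active periods. Give row $k$ the \emph{score} $V_{k,N}-\sum_{j\in\mathcal{J}_k}\int_0^{\Gamma_k}v_j$. From each group select the first row of largest score, provided that this score is positive. Set
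\begin{equation}
\label{eqn:grad}
\begin{aligned}
\gamma_t(z)&=\textstyle\sum_{k\text{ selected}}\kappa_k\one\{t\in\mathcal{C}_k,\ A_{k,t}<z\leq Z_t\},\\
\beta_j(z)&=\textstyle\sum_{k\text{ selected}}\kappa_k\one\{j\in\mathcal{J}_k,\ z\leq\Gamma_k\}.
\end{aligned}
\end{equation}
Note that $\gamma_t\leq\lambda_t$. Holding $\gamma$ and $\beta$ fixed, define the affine function
\begin{multline*}
\textstyle\mathcal{L}(u',v')=\sum_t\big(\phi_t(S_t^+)+\int c_tu_t'+\int\gamma_t(1-u_t')\big)\\
\textstyle+\sum_j\int(\theta-\beta_j)v_j'.
\end{multline*}
Let $u_t^*$ be the indicator of $(S_t^*,S_t^+]$, and let $v_j^*$ be the indicator of $(0,o_j^*]$. These are the same in every round.

\begin{proposition}
\label{prop:round}
In each round after round $0$,
\begin{align}
&\textstyle\E\sum_t\int\lambda_t\leq\eps C\Psi^*,\label{eqn:r1}\\
&\E\hat\Psi(S,o)\leq\E\mathcal{L}(u,v)+2\eps\Psi^*,\label{eqn:r2}\\
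&\E\mathcal{L}(u^*,v^*)\leq(1+\eps)\Psi^*.\label{eqn:r3}
\end{align}
\end{proposition}

\begin{proof}
We have $V_{k,N}\leq\Gamma_k$ because $w_{k,t}\leq(S_t^+-A_{k,t})_+$. By (\ref{eqn:active}), the requests of row $k$ have total length at most $V_{k,N}/\delta$. So $\sum_t\int\lambda_t\leq F(S^+)/\delta$, and (\ref{eqn:r1}) follows from (\ref{eqn:k2}) since $Q/\delta=\eps C$.

We next prove (\ref{eqn:r2}). Since $c_t$ is nonincreasing, (\ref{eqn:plan}) implies $\int_0^{S_t}c_t\geq\int_0^{\underline Z_t}c_t(1-u_t)$. Therefore
\begin{equation*}
\textstyle\phi_t(S_t)\leq\phi_t(S_t^+)+\int c_tu_t+\int_{\underline Z_t}^{S_t^+}c_t.
\end{equation*}
By (\ref{eqn:ad2}) and (\ref{eqn:r1}), the last terms have expected sum at most $\eps\Psi^*$.

Whether or not $t$ is active, we have
\begin{equation*}
V_{k,t}\geq V_{k,\pi(t)}+w_{k,t}-\delta(S_t^+-A_{k,t})_+.
\end{equation*}
Also $V_{k,t}$ is nondecreasing in $t$, and $(S_t-A_{k,t})_+\leq w_{k,t}$ because $\underline Z_t\leq Z_t$. Summing along any chain gives $G_k(S)\leq V_{k,N}+\delta\Gamma_k$. Hence $G_k(S)-\sum_{j\in\mathcal{J}_k}o_j$ exceeds the score of row $k$ by at most $\delta\Gamma_k$. The selected scores, weighted by $\kappa_k$, sum to $\sum_t\int\gamma_t(1-u_t)-\sum_j\int\beta_jv_j$. So $\sum_b\kappa^bf_b(S,o)$ exceeds this quantity by at most $\delta F(S^+)$, whose expectation is at most $\eps\Psi^*$. This proves (\ref{eqn:r2}).

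For (\ref{eqn:r3}), note that $\phi_t(S_t^+)+\int c_tu_t^*=\phi_t(S_t^*\wedge S_t^+)$ and $\int v_j^*=o_j^*$. A selected row $k$ of group $b$ contributes to $\mathcal{L}(u^*,v^*)$ at most $\kappa^b$ times
\begin{equation*}
\textstyle\big(G_k(S^*)\wedge\Gamma_k\big)-\sum_{j\in\mathcal{J}_k}\big(o_j^*\wedge\Gamma_k\big)\leq f_b(S^*,o^*).
\end{equation*}
The result now follows from (\ref{eqn:k1}) and $\E\hat\Psi(S^*,o^*)=\Psi^*$.
\end{proof}

\subsection{Bound for the Sequence of Rounds}

We update each level by projected gradient descent \cite{zinkevich}. The usual regret bound charges a constant at every level, including levels that nobody requests. We need a version without that charge.

\begin{proposition}
\label{prop:regret}
Let $g_1,\ldots,g_K\geq0$ and $x_1=0$. Let $x_{r+1}$ be the projection of $x_r+\eta(g_r-1)$ onto $[0,1]$. Then for all $x^*\in[0,1]$,
\begin{equation*}
\sum_{r=1}^K(1-g_r)(x_r-x^*)\leq\frac{x^*}{2\eta}+\frac\eta2\sum_{r=1}^K(g_r^2+3g_r).
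\end{equation*}
\end{proposition}

\begin{proof}
Let $m_r=\min\{1,g_r+x_r/\eta\}$, so that $x_{r+1}=\min\{1,x_r+\eta(g_r-m_r)\}$. Since $x_{K+1}\geq0$, we have $\sum m_r\leq\sum g_r$. Expanding $(x_{r+1}-x^*)^2$ and telescoping gives
\begin{equation*}
\textstyle\sum(m_r-g_r)(x_r-x^*)\leq\frac{x^*}{2\eta}+\frac\eta2\sum(g_r^2+m_r),
\end{equation*}
where we used $(g_r-m_r)^2\leq g_r^2+m_r$. If $m_r<1$ then $x_r\leq\eta m_r$. So $(1-m_r)(x_r-x^*)\leq\eta m_r$ for every $r$. Adding these bounds proves the claim.
\end{proof}

Algorithm \ref{alg:main} combines the rounds, which we now indicate by superscripts. A \emph{continuation of round $r$} from stage $t$ is produced as follows. Copy the current data of rounds $0,\ldots,r$, and draw fresh admitted levels for stage $t$. Simulate $\xi_t,\ldots,\xi_N$, and run rounds $0,\ldots,r$ through stage $N+1$ as if these observations were real. Then evaluate (\ref{eqn:grad}) for round $r$. A round never reads the data of a later round. So this recursion is well founded, and a continuation has the same conditional law as the actual remainder of rounds $0,\ldots,r$.

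\begin{algorithm}[t]
\begin{algorithmic}[1]
\State choose $r^*$ uniformly from $[K]$
\For {$t=1,\ldots,N+1$}
\State let $j$ be the cell ending in period $t-1$, if any
\State sample $c_t$, and run round $0$ to get $S_t^+$
\State set $u_t^1=0$ and $v_j^1=0$
\For {$r=1,\ldots,K$}
\State run Algorithm \ref{alg:admit} for round $r$
\State let $\hat\gamma_t^r,\hat\beta_j^r$ be the averages of $\gamma_t^r,\beta_j^r$ over $M$ independent continuations of round $r$
\State set $u_t^{r+1}=\Pi(u_t^r+\eta(\hat\gamma_t^r/c_t-1))$ on $(0,S_t^+]$
\State set $v_j^{r+1}=\Pi(v_j^r+\eta(\hat\beta_j^r/\theta-1))$
\EndFor
\State output $o_j$ and $S_t$ from (\ref{eqn:plan}) for round $r^*$
\State draw the admitted levels $Z_t^0,\ldots,Z_t^K$ independently
\EndFor
\end{algorithmic}
\caption{Randomized Algorithm for the Interval Program. Here $\Pi$ projects pointwise onto $[0,1]$. Quantities with subscript $t$ are skipped at stage $N+1$, and those with subscript $j$ are skipped if no cell ends. Lines 8--10 belong to round $r+1$.\label{alg:main}}
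\end{algorithm}

\begin{theorem}
\label{thm:main}
Consider the model of Section II-A, with $p,h,\theta>0$, early disposal allowed, and any nondecreasing expiry dates. Let demand be any nonnegative process with finite means that is given by a simulator. For every $\eps\in(0,1/2]$ there is a randomized policy with expected cost at most $(1+\eps)\OPT$ that uses $(\rho/\eps)^{O(\eps^{-34})}$ operations and simulator calls per period.
\end{theorem}

\begin{proof}
On each block we run Algorithm \ref{alg:main} and implement its plan by Proposition \ref{prop:equiv}.

We first bound the moments of the gradient estimates. Fix a round $r\geq1$ and omit its index. Given the information $\mathcal{H}'$ of this round at stage $t$, the value $\hat\gamma_t(z)$ is the average of $M$ independent copies of $\gamma_t(z)$. Since $\gamma_t\leq\lambda_t\leq\kappa$, (\ref{eqn:M}) gives
\begin{equation*}
\E[\hat\gamma_t^2\mid\mathcal{H}']\leq\bar\lambda_t^2+(\kappa/M)\bar\lambda_t\leq\bar\lambda_t^2+c_t\bar\lambda_t
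\end{equation*}
on $(0,S_t^+]$. Using (\ref{eqn:ad3}) and then (\ref{eqn:r1}), we get
\begin{equation}
\label{eqn:mom1}
\textstyle\frac12\E\sum_t\int_0^{S_t^+}(\hat\gamma_t^2/c_t+3\hat\gamma_t)\leq(C+3)\eps C\Psi^*.
\end{equation}
Group $1$ does not contribute to $\beta_j$, and so $\beta_j\leq J\theta+h(N-1)\leq2J\theta$. Also $\sum_j\int\beta_j\leq JF(S^+)$. By (\ref{eqn:k2}),
\begin{equation}
\label{eqn:mom2}
\textstyle\frac12\E\sum_j\int(\hat\beta_j^2/\theta+3\hat\beta_j)\leq(J+2)JQ\Psi^*.
\end{equation}
By (\ref{eqn:const}), the right sides of (\ref{eqn:mom1}) and (\ref{eqn:mom2}) sum to at most $C^2\Psi^*$.

The function $u_t^r-u_t^*$ is determined by the information from which the continuations of round $r$ start at stage $t$. The same holds for $v_j^r-v_j^*$ at the stage following cell $j$. So we may replace the gradients by their estimates in expectation:
\begin{multline*}
\textstyle\E[\mathcal{L}^r(u^r,v^r)-\mathcal{L}^r(u^*,v^*)]=\E\sum_t\int(c_t-\hat\gamma_t^r)(u_t^r-u_t^*)\\
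\textstyle+\E\sum_j\int(\theta-\hat\beta_j^r)(v_j^r-v_j^*).
\end{multline*}
All terms are integrable, by (\ref{eqn:mom1}), (\ref{eqn:mom2}) and the bound $v_j^r\leq\eta\sum_{s<r}\hat\beta_j^s/\theta$.

Apply Proposition \ref{prop:regret} at each level $z$, with $g_r=\hat\gamma_t^r(z)/c_t(z)$ or $g_r=\hat\beta_j^r(z)/\theta$. Multiply by $c_t(z)$ or $\theta$, integrate, and sum. Since $\int c_tu_t^*\leq\phi_t(S_t^*)$, we have $\E[\sum_t\int c_tu_t^*+\theta\sum_j\int v_j^*]\leq\Psi^*$. Therefore
\begin{multline*}
\frac1K\sum_{r=1}^K\E[\mathcal{L}^r(u^r,v^r)-\mathcal{L}^r(u^*,v^*)]\leq\\
\Big(\frac1{2\eta K}+\eta C^2\Big)\Psi^*\leq2\eps\Psi^*.
\end{multline*}
By Proposition \ref{prop:round}, the plan of the random round $r^*$ has $\E\hat\Psi\leq(1+5\eps)\Psi^*$.

Propositions \ref{prop:sample} and \ref{prop:equiv} now bound our expected cost on the block by $(1+\eps)(1+5\eps)/(1-\eps)$ times that of the comparison policy. That policy was an arbitrary deterministic one, and a randomized policy is a mixture of deterministic ones. Sum over the blocks and apply Proposition \ref{prop:block}. Our expected cost is at most
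\begin{equation*}
\frac{(1+\eps)^2(1+5\eps)}{1-\eps}\,\OPT\leq(1+12\eps)\OPT.
\end{equation*}
Rescaling $\eps$ gives the stated ratio.

It remains to count the work. The numbers $N$, $M_0$, $M$ and the number of rows are all $(\rho/\eps)^{O(1)}$. Every function computed is a step function, and each update adds $(\rho/\eps)^{O(1)}$ breakpoints. Let $W_r$ bound the work of one stage of rounds $0,\ldots,r$. Adding a round requires $M$ continuations of at most $N$ stages each. So $W_{r+1}\leq(1+MN)W_r+(\rho/\eps)^{O(1)}$, and the work per stage is $(\rho/\eps)^{O(K)}$.
\end{proof}

\section{Extensions and Limits}

The policy of Theorem \ref{thm:main} may buy fractional amounts and discard unexpired food, and it requires a positive holding cost. This section gives conditions under which each of these features can be removed.

\subsection{Whole Packages and Restricted Disposal}

A \emph{critical fractile} for period $t$ is a number $z_t$ that almost surely minimizes $\E[p(D_t-z)_++h(z-D_t)_+\mid\xi_{<t}]$ over $z$.

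\begin{theorem}
\label{thm:ext}
Theorem \ref{thm:main} has the following variants.
\begin{enumerate}
\item If demand is integer-valued, the policy can be chosen to buy and discard only integer amounts.
\item If critical fractiles $z_1\leq\cdots\leq z_T$ exist and are given, the policy can be chosen to discard only expired units. Such fractiles exist when the observations are i.i.d.\ demands.
\item If nothing expires and disposal is forbidden, the theorem holds with $\rho=T\max\{p/h,h/p\}$.
\item If $h=0$ and $e(t)=\min\{t+L-1,T\}$, then for every $\tau\in(0,1]$ there is a policy with expected cost at most $(1+\eps)\OPT+\tau p\,\E D[1,T]$. The work bound holds with $\rho=(L/\tau)\max\{p/\theta,\theta/p\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first three cases we run the policy of Theorem \ref{thm:main} on an imaginary stock, and we derive the actual decisions from its values $I_t$ and $O_t$.

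For the first case we round with a common threshold \cite{btv}. Let $X_t=O[1,t]$ and $Y_t=I_t+X_{t-1}$. Every policy satisfies $0=X_0\leq Y_1$ and
\begin{equation*}
\begin{aligned}
&X_{t-1}\leq X_t\leq\max\{X_{t-1},Y_t-D_t\}\leq Y_{t+1},\\
&Y_t-D[t,e(t)]\leq X_{e(t)},
\end{aligned}
\end{equation*}
where inequalities with an index above $T$ are omitted. The first line says that $0\leq O_t\leq H_t$ and that purchases are nonnegative. The second is (\ref{eqn:win1}). Conversely, these conditions are sufficient when the oldest units are removed first. Indeed, if a unit bought in period $t$ survived period $e(t)$, then we would have $I_t>D[t,e(t)]+O[t,e(t)]$.

Draw one number $U$ uniformly from $[0,1)$, and apply $s\mapsto\lfloor s+U\rfloor$ to every $X_t$ and $Y_t$. This map is monotone, fixes $0$, and commutes with integer shifts. So it preserves the conditions. It moves each $I_t$ and $O_t$ to its floor or ceiling without changing the mean. Each term of (\ref{eqn:cost}) is linear between consecutive integers, and so the expected cost is unchanged.

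For the second case, buy up to the target $S_t=I_t\wedge z_t$, use the oldest units first, and discard only expired units. Since the fractiles are nonnegative and nondecreasing, induction shows that the actual stock lies in $[S_t,z_t]$. The conditional expectation of the shortage and holding cost is convex in the stock and minimized at $z_t$. So it is no larger than at $I_t$. Now trace back from $T$ as in Proposition \ref{prop:equiv}, with period $0$ as the only stop. The actual waste is the sum of $S_t-D[t,e(t)]$ over a chain. By (\ref{eqn:win1}), this is at most the imaginary waste.

For the third case, let the imaginary policy discard at cost $\theta=hT$. This option cannot increase the optimum. Make the same purchases but discard nothing. The actual stock is at least $I_t$ and at most $I_t+O[1,t-1]$. So shortages do not increase, and the added holding cost is at most the disposal cost that is saved.

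For the fourth case, apply Theorem \ref{thm:main} with holding cost $h'=\eps\tau\min\{p,\theta\}/L$. Every unit is held for at most $L$ periods and is then eaten or discarded. So the cost of any policy rises by at most $\eps\theta O[1,T]+\eps\tau pD[1,T]$. The claim follows after rescaling $\eps$.
\end{proof}

\subsection{Limits of Sampling}

Polynomial dependence on $\rho$ is necessary even for one period. Let $T=1$, $e(1)=2$, $h=\theta=1$ and $p=\rho\geq4$. If demand is always zero then $\OPT=0$. So an algorithm with any finite ratio must buy nothing when all of its samples are zero. Suppose instead that demand is $1$ with probability $4/\rho$ and is otherwise zero. Then $\OPT\leq1$, while buying nothing costs $4$. With at most $\rho/8$ samples, all are zero with probability at least $1/2$. Hence the ratio is at least $2$.

The additive term for $h=0$ is also necessary. Let $T=e(1)=e(2)=2$, and let $\xi_1$ reveal both demands. Consider two processes in which $(D_1,D_2)=(0,1)$ with probability $1/2$. Otherwise the demands are $(1,0)$ in the first process and $(0,0)$ in the second. Both have $\OPT=0$. Zero cost requires $I_1\geq1$ almost surely in the first, and $I_1=0$ almost surely in the second. An algorithm with a bounded number of simulator calls sees only $(0,1)$ with positive probability under both. So it has positive expected cost on one of them.

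\section{Conclusion}

We reduced the purchasing of a perishable ingredient to an interval program, and we solved that program to relative error $\eps$ by nested simulation whose depth depends only on $\eps$. With immediate delivery, unlimited orders, early disposal and constant positive unit costs, this gives an approximation scheme for every shelf life and every simulable demand process with finite means. The exponent in the running time is far too large for the algorithm to be run as stated, and we report no experiments. It remains open whether the dependence on $1/\eps$ can be made polynomial. Other open cases are positive lead times, hard budgets shared among ingredients as in \cite{hespanhol}, and perishable goods with general correlated demand when early disposal is forbidden.

\end{document}
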